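# Linear Spherical Sliced Optimal Transport with Arbitrary Slices: Sharp Conditions for the Metric Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Spherical Sliced Optimal Transport (LSSOT) compares probability measures on $\mathbb S^{d-1}$ through their projections onto great circles. Its metric property is known when the circles are uniformly distributed. In this work, we allow an arbitrary slicing distribution. On $\mathbb S^2$, we prove that LSSOT is a metric on all probability measures if and only if the circles in the support of that distribution cover the sphere and have no common point. In every dimension, it is a metric on all probability measures whenever the circles through almost every point span $\mathbb R^d$, and spanning one dimension less is not enough. We also give an exact criterion for each Sobolev class of densities. Finally, we determine the length scale of the perturbations that $L$ slices cannot detect. It has order $L^{-1/(d-2)}$ for the best slices and $(\log L/L)^{1/(d-2)}$ for random slices.

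## 1 Introduction

Cortical surface maps, climate fields and normalized feature vectors all give rise to probability measures on spheres. Optimal transport compares such measures in a way that respects their geometry, but it is costly on large inputs. The Spherical Sliced Wasserstein (SSW) discrepancy of Bonet et al. (2023) lowers the cost by solving transport problems on great circles. Liu et al. (2024) combined this slicing with the linearized circular transport of Díaz Martín et al. (2024). The result, LSSOT, embeds each measure once and then compares the embeddings.

A basic question is whether these discrepancies separate measures. Quellmalz et al. (2023, Theorem 5.1) proved that SSW is a metric on $\mathcal P(\mathbb S^2)$. The main theorem of Liu et al. (2024) states that LSSOT is a metric on measures with continuous densities in every dimension. Kaetsu et al. (2026, Theorem 4.3) removed the density assumption for SSW, and their result transfers to LSSOT, which vanishes on the same pairs. They also characterized the admissible slicing distributions for a countable family of slices on the torus. All three spherical results assume that the slices are uniformly distributed.

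In practice, slices are sampled or designed, so one needs to know which slicing distributions retain all the information. In Euclidean space, this is the subject of refinements of the Cramér–Wold theorem (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). There, any nonempty open set of directions determines every compactly supported measure. We will see that the sphere behaves differently: an open set of slices can fail, and the answer depends on how the circles meet.

**Contributions.**

1. We characterize all slicing distributions for which LSSOT is a metric on $\mathcal P(\mathbb S^2)$ (Theorem 3.3).
2. In every dimension, we prove the metric property on all probability measures under a local spanning condition, which includes uniform slicing as a special case. We also give exact criteria for Sobolev densities and for absolutely continuous slicing distributions with semialgebraic support (Theorem 3.4).
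3. We give matching upper and lower bounds on the resolution of finitely many slices, including the Monte Carlo scheme used in practice (Theorem 3.6).

## 2 Background

Throughout, $d\ge3$ and $\tau$ is the uniform probability measure on $\mathbb S^{d-1}$. Densities and "almost every point" refer to $\tau$, and we identify a density $g$ with the measure $g\tau$. The Sobolev space $H^s$ has norm $\|(1-\Delta)^{s/2}g\|_{L^2}$, and $H^\infty=C^\infty$. We write $W_2$ for the geodesic 2-Wasserstein distance. Constants in $\lesssim$ and $\asymp$ depend only on $d$.

### 2.1 Linear Circular Optimal Transport

For $\alpha\in\mathcal P(\mathbb S^1)$, let $M_\alpha$ be the quadratic optimal map from $\mathrm{Unif}(\mathbb S^1)$ to $\alpha$. Then
$$LCOT_2(\alpha,\beta)^2:=\int_{\mathbb S^1}|M_\alpha(z)-M_\beta(z)|_{\mathbb S^1}^2\,dz$$
defines a metric $LCOT_2$ on $\mathcal P(\mathbb S^1)$ (Díaz Martín et al., 2024, Theorem 3.6). The integral is the cost of a coupling, so $LCOT_2$ dominates the circular 2-Wasserstein distance.

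### 2.2 Spherical Slicing

A slice is an element of $V_2(\mathbb R^d)=\{U\in\mathbb R^{d\times2}:U^TU=I_2\}$. It has a great circle $\mathcal S(U)=\{Uz:z\in\mathbb S^1\}$ and a polar set $U^\perp=\{x\in\mathbb S^{d-1}:U^Tx=0\}$. Off the polar set, the projection is $P^U(x)=U^Tx/\|U^Tx\|$. As in Liu et al. (2024), polar mass is spread over the circle. Thus a finite measure $\lambda$ has the slice
$$\lambda^U:=P^U_\#\big(\lambda|_{\mathbb S^{d-1}\setminus U^\perp}\big)+\lambda(U^\perp)\,\mathrm{Unif}(\mathbb S^1).$$
Our proofs are unchanged if polar mass is sent to a fixed point instead.

## 3 Method

We first define LSSOT for a general slicing distribution and state when it is a metric. We then turn to finitely many slices.

### 3.1 LSSOT with an Arbitrary Slicing Distribution

**Definition 3.1.** Let $\sigma$ be any Borel probability measure on $V_2(\mathbb R^d)$, with support $\Sigma$. For $\mu,\nu\in\mathcal P(\mathbb S^{d-1})$, set
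$$LSSOT_\sigma(\mu,\nu)^2:=\int_{V_2(\mathbb R^d)}LCOT_2(\mu^U,\nu^U)^2\,d\sigma(U).$$
The **$\sigma$-circles** are the circles $\mathcal S(U)$ with $U\in\Sigma$. We say that $\sigma$ is **covering** if their union is $\mathbb S^{d-1}$. We say that $\sigma$ **spans at** $\xi$ if the $\sigma$-circles through $\xi$ have linear span $\mathbb R^d$. A **first integral** is a continuous function that is constant on each $\sigma$-circle.

**Remark 3.2.** By Minkowski's inequality, $LSSOT_\sigma$ is a pseudo-metric. It vanishes exactly when $(\mu-\nu)^U=0$ for $\sigma$-almost every $U$. The same is true of $SSW_p$, $1\le p<\infty$, with slicing distribution $\sigma$. Hence all results of this subsection also hold for $SSW_p$.

**Theorem 3.3 (Metric property on $\mathbb S^2$).** *Let $d=3$.*

1. *$LSSOT_\sigma$ is a metric on $\mathcal P(\mathbb S^2)$ if and only if $\sigma$ is covering and no point lies on all the $\sigma$-circles.*
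2. *It is a metric on the absolutely continuous probability measures if and only if $\sigma$ is covering. The same criterion holds for continuous densities and for smooth densities.*

For example, all the circles through one fixed point separate absolutely continuous measures, but not all measures. Adding any one other circle makes them separate all measures.

**Theorem 3.4 (Metric property on $\mathbb S^{d-1}$).** *Let $d\ge3$.*

1. *If $\sigma$ spans at almost every point, then $LSSOT_\sigma$ is a metric on $\mathcal P(\mathbb S^{d-1})$.*
2. *Let $0\le s\le\infty$. Then $LSSOT_\sigma$ is a metric on the probability measures with density in $H^s$ if and only if every first integral in $H^{s+d/2}$ is constant. In particular, covering is necessary even for smooth densities.*
3. *Suppose that $\sigma$ has a density with respect to the uniform distribution and that $\Sigma$ is semialgebraic, for instance a finite union of closed Frobenius balls. Then $LSSOT_\sigma$ is a metric on $\mathcal P(\mathbb S^{d-1})$ if and only if $\sigma$ is covering.*

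The uniform distribution spans at every point, so part 1 contains the three spherical metricity theorems recalled in Section 1. It also allows $\sigma$ to be singular or purely atomic. The next result shows that the hypotheses cannot be relaxed in the natural ways.

**Proposition 3.5 (Sharpness).**

1. *For every $d\ge3$, there is a covering $\sigma$ whose circles through almost every point span a space of dimension $d-1$, but for which $LSSOT_\sigma$ is not a metric. For $d\ge4$, it fails already on smooth densities.*
2. *For $d=4$, there is an absolutely continuous, covering $\sigma$ that spans on a dense open set, and for which $LSSOT_\sigma$ is a metric on smooth densities but not on $L^2$ densities.*

The proofs are in Appendices A–C and do not use the earlier injectivity results. We attach to $\mu-\nu$ a logarithmic potential, the classical symbol of a Calderón–Zygmund kernel. This potential is constant along every circle on which the two slices agree. The difficulty is that the constant depends on the circle, and for singular measures the potential may be undefined precisely where the circles meet. On $\mathbb S^2$, we control these meeting points with a radial projection theorem of Orponen (2019). In general dimension, we show that the regularized directional derivatives of the potential are asymptotically additive at almost every point, and conclude with a Hardy space argument.

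### 3.2 Finitely Many Slices

By Theorem 3.4, finitely many slices never give a metric on smooth densities. To measure what is lost, let $\mathcal D$ be the set of probability measures with continuous densities taking values in $[1/2,2]$. Define the **resolution** and the **covering radius** by
$$\mathrm{res}(\sigma):=\sup\left\{\frac{W_2(\mu,\nu)}{\|\mu-\nu\|_{L^2}}:\ \mu\ne\nu\in\mathcal D,\ LSSOT_\sigma(\mu,\nu)=0\right\},$$
$$h(\sigma):=\max_{\xi\in\mathbb S^{d-1}}\ \min_{U\in\Sigma}\operatorname{dist}(\xi,\mathcal S(U)),$$
with $\sup\emptyset=0$. A perturbation oscillating at wavelength $\ell$ has a ratio of order $\ell$. Thus $\mathrm{res}(\sigma)$ is the largest length scale of an undetected perturbation.

**Theorem 3.6 (Resolution of LSSOT).**

1. *Every $\sigma$ satisfies $\mathrm{res}(\sigma)\gtrsim h(\sigma)$. If any two $\sigma$-circles are joined by a finite chain of intersecting $\sigma$-circles, as always happens on $\mathbb S^2$, then $\mathrm{res}(\sigma)\asymp h(\sigma)$.*
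2. *The infimum of $\mathrm{res}(\sigma)$ over distributions supported on at most $L$ slices is $\asymp L^{-1/(d-2)}$.*
3. *Let $\sigma_L$ be the empirical measure of $L\ge L_0(d)$ independent uniform slices, and put $\delta_L=(\log L/L)^{1/(d-2)}$. With probability at least $1-L^{-1/3}$, we have $\mathrm{res}(\sigma_L)\asymp\delta_L$ and*
$$W_2(\mu,\nu)\lesssim LSSOT_{\sigma_L}(\mu,\nu)^{2/d}+\delta_L\|\mu-\nu\|_{L^2}\qquad\text{for all }\mu,\nu\in\mathcal D.$$

The proof is in Appendix D. The potential turns the problem into a sampling inequality of the kind studied by Narcowich et al. (2005). For random slices, we adapt the matrix concentration method of Cohen et al. (2013) and the dyadic tail estimate of Krieg and Ullrich (2021).

## 4 Limitations and Future Work

For $d\ge4$ and completely arbitrary $\sigma$, our exact criterion concerns Sobolev densities. On all of $\mathcal P(\mathbb S^{d-1})$, a gap remains between the spanning and covering conditions outside the setting of Theorem 3.4(3). Proposition 3.5 shows that an exact answer must depend on the class of measures. Theorem 3.6 assumes densities bounded above and below, and we do not determine the corresponding rates for general measures.

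## 5 Conclusion

The metric property of LSSOT does not require uniform slicing. On $\mathbb S^2$, it is equivalent to two elementary conditions on the circles. In every dimension, it follows from a local spanning condition. For finitely many slices, the covering radius limits the resolution, and random slices attain the best order up to a logarithmic factor that they cannot avoid.

## References

- C. Bélisle, J.-C. Massé, T. Ransford. When is a probability measure determined by infinitely many projections? *Ann. Probab.* 25, 1997.
- C. Bonet, P. Berg, N. Courty, F. Septier, L. Drumetz, M.-T. Pham. Spherical Sliced-Wasserstein. *ICLR*, 2023.
- A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.
- J. A. Cuesta-Albertos, R. Fraiman, T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20, 2007.
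- F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
- R. Díaz Martín, I. Medri, Y. Bai, X. Liu, K. Yan, G. K. Rohde, S. Kolouri. LCOT: Linear circular optimal transport. *ICLR*, 2024.
- P. Duren. *Theory of $H^p$ Spaces.* Academic Press, 1970.
- K. Kaetsu, N. Isobe, M. Imaizumi. Circularly sliced transport couplings for Riemannian flow matching. arXiv:2612.01362, 2026.
- D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.* 21, 2021.
- X. Liu, Y. Bai, R. Díaz Martín, K. Shi, A. Shahbazi, B. A. Landman, C. Chang, S. Kolouri. Linear spherical sliced optimal transport: A fast metric for comparing spherical data. arXiv:2411.06055, 2024.
- H. Mhaskar, F. Narcowich, J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.
- F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.
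- T. Orponen. On the dimension and smoothness of radial projections. *Anal. PDE* 12, 2019. arXiv:1710.11053.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.
- M. Quellmalz, R. Beinert, G. Steidl. Sliced optimal transport on the sphere. *Inverse Problems* 39, 2023.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A. A logarithmic potential for measures on $\mathbb S^{d-1}$

Let $\lambda$ be a finite complex measure of total mass zero. Set
$$E:=\Big\{\xi\in\mathbb S^{d-1}:\int\log\frac1{|\xi\cdot x|}\,d|\lambda|(x)=\infty\Big\}.$$
This Borel set is $\tau$-null by Tonelli's theorem. For $\xi\notin E$, define
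$$T\lambda(\xi):=\int\Big(\log\frac1{|\xi\cdot x|}+\frac{i\pi}2\operatorname{sgn}(\xi\cdot x)\Big)\,d\lambda(x).$$
We use the same notation on $\mathbb S^1$. For every $d\ge2$ and every spherical harmonic $Y$ of degree $m\ge1$,
$$TY=\frac{i^m\pi^{d/2}\,\Gamma(m/2)}{|\mathbb S^{d-1}|\,\Gamma((m+d)/2)}\,Y\tag{1}$$
(Stein, 1970, Ch. II, §4.2 and Ch. III, §3.3). These multipliers are nonzero, and their moduli are $\asymp m^{-d/2}$.

**Lemma A.1.** *Let $d\ge2$. If $T\lambda$ is almost everywhere constant, then $\lambda=0$. On mean-zero functions, $T$ is an isomorphism from $H^s$ onto $H^{s+d/2}$. If $\lambda$ has an $L^2$ density, then $E=\emptyset$ and $T\lambda$ is continuous.*

*Proof.* If $T\lambda$ is almost everywhere constant, then (1) and Fubini's theorem show that $\lambda$ annihilates all harmonics of positive degree. It also annihilates constants, so it is zero. The second claim follows from the size of the multipliers. The last follows from Cauchy–Schwarz, since the kernel is square integrable and rotations act continuously on $L^2$. ∎

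Call $U$ **regular** if $\int\log(1/\|U^Tx\|)\,d|\lambda|(x)<\infty$. In that case $|\lambda|(U^\perp)=0$, and we put
$$c(U):=\int\log\frac1{\|U^Tx\|}\,d\lambda(x).$$
Regularity and $c(U)$ depend only on the circle $\mathcal S(U)$.

**Lemma A.2.**

1. *If $\mathcal S(U)\not\subset E$, then $U$ is regular.*
2. *If $U$ is regular, then $E\cap\mathcal S(U)$ has Hausdorff dimension zero, and*
$$T\lambda(Uz)=c(U)+T(\lambda^U)(z)\qquad\text{whenever }Uz\notin E.\tag{2}$$
3. *If $\lambda^U=0$ for $\sigma$-almost every $U$, then $\lambda^U=0$ for every regular $U\in\Sigma$.*

*Proof.* Part 1 follows from $|Uz\cdot x|\le\|U^Tx\|$.

For part 2, write $Uz\cdot x=\|U^Tx\|\,(z\cdot P^Ux)$. This splits $\log(1/|Uz\cdot x|)$ into two nonnegative terms and gives (2). Suppose that $\{z:Uz\in E\}$ had positive dimension. By Frostman's lemma, it would carry a probability measure $\vartheta$ with $\vartheta(B(z,r))\le Cr^a$ for some $a>0$. Then $\int\log(1/|z\cdot w|)\,d\vartheta(z)$ would be bounded uniformly in $w\in\mathbb S^1$. Hence $\iint\log(1/|Uz\cdot x|)\,d|\lambda|(x)\,d\vartheta(z)<\infty$, contrary to the definition of $E$.

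For part 3, choose $U_j\to U$ with $\lambda^{U_j}=0$. We have $P^{U_j}x\to P^Ux$ for $|\lambda|$-almost every $x$. By dominated convergence, $\lambda^{U_j}\to\lambda^U$ weakly. ∎

**Corollary A.3.** *A mean-zero $g\in L^2$ satisfies $g^U=0$ for $\sigma$-almost every $U$ if and only if $Tg$ is a first integral.*

*Proof.* Since $E=\emptyset$, every slice is regular. By (2) and Lemma A.1 on the circle, $Tg$ is constant on $\mathcal S(U)$ exactly when $g^U=0$. Now apply Lemma A.2(3). ∎

## Appendix B. Metric property on $\mathbb S^{d-1}$

### B.1 Cancellation near almost every hyperplane

**Lemma B.1.** *Let $\lambda$ be a finite signed measure. Almost every $\xi$ has the following property. For every continuous odd $G:\mathbb R^d\to\mathbb R$ with $|G(y)|\le C_G\min(1,\|y\|^2)$,*
$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int G\Big(\frac{\varepsilon x}{\xi\cdot x}\Big)\,d\lambda(x)=0.$$

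*Proof.* By linearity, we may assume that $\lambda\ge0$ is concentrated on a cap $\{x\cdot e\ge1/2\}$. Let $\beta$ be its image under $x\mapsto w=x/(x\cdot e)-e$. This measure lives on a compact ball $D$ in the hyperplane orthogonal to $e$. Write $\xi\neq\pm e$ as $\xi=b(\theta-se)$, where $\theta\perp e$ is a unit vector, $s\in\mathbb R$ and $b=(1+s^2)^{-1/2}$.

Fix a countable dense set $\mathcal F\subset C(D)$ containing $1$. For every $\theta$, the distribution functions of the measures $(w\mapsto\theta\cdot w)_\#(\varphi\beta)$, $\varphi\in\mathcal F$, are all differentiable at almost every $s$. By Fubini's theorem, this holds at the pair $(\theta,s)$ of almost every $\xi$. Fix such a $\xi$.

Let $\kappa_\varepsilon$ be the image of $\beta/\varepsilon$ under $w\mapsto(t,w)$, where $t=(\theta\cdot w-s)/\varepsilon$. Differentiability at $s$ and the finiteness of $\beta$ give two facts:

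- There is $M<\infty$ with $\kappa_\varepsilon(\{|t|\le R\})\le MR$ for all $R,\varepsilon>0$.
- For every bounded interval $I$ and every $\varphi\in\mathcal F$, we have $\int(\mathbf 1_I(t)-\mathbf 1_{-I}(t))\varphi(w)\,d\kappa_\varepsilon\to0$.

The quantity in the statement is $\int K\,d\kappa_\varepsilon$, where $K(t,w)=G((e+w)/(bt))$. The function $K$ is odd in $t$, continuous for $t\ne0$, and $O(\min(1,t^{-2}))$. By the first fact, the regions $|t|<1/R$ and $|t|>R$ contribute $O(1/R)$ uniformly in $\varepsilon$. On the remaining compact region, $K$ is a uniform limit of linear combinations of the functions in the second fact, and $\kappa_\varepsilon$ has mass at most $MR$. Its contribution therefore tends to zero. Letting $R\to\infty$ completes the proof. ∎

We also need a classical consequence of Hardy space theory.

**Lemma B.2.** *Let $\alpha$ be a real measure of total mass zero on the complex unit circle, and let $\Psi(w)=\int\frac{\zeta+w}{\zeta-w}\,d\alpha(\zeta)$ for $|w|<1$. If $\operatorname{Im}\Psi$ has radial limit zero almost everywhere, then $\alpha=0$.*

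*Proof.* We use standard results from Duren (1970, Chapters 1–3). The function $\Psi$ belongs to every Hardy space of exponent $p<1$. By Fatou's theorem, $\operatorname{Re}\Psi$ has integrable boundary values. Hence the boundary values of $\Psi$ are real and integrable. By Smirnov's theorem, $\Psi$ lies in the Hardy space of exponent $1$, so it is the Poisson integral of these values. Thus $\Psi$ is real-valued and holomorphic, and it equals $\Psi(0)=0$. Since $\operatorname{Re}\Psi$ is the Poisson integral of $\alpha$, we get $\alpha=0$. ∎

### B.2 Proof of Theorem 3.4

**Part 1.** Suppose that $LSSOT_\sigma(\mu,\nu)=0$, and put $\lambda=\mu-\nu$. Let $\mathcal G$ be a Borel set of full measure, disjoint from $E$, on which $\sigma$ spans and Lemma B.1 applies.

Fix $\xi\in\mathcal G$ and any $\eta\in\mathbb R^d$. By the spanning condition, $\eta$ is a finite sum $\sum_j\eta_j$ with $\eta_j\in\operatorname{span}U_j$, $U_j\in\Sigma$ and $\xi\in\mathcal S(U_j)$. By Lemma A.2, each $U_j$ is regular and $\lambda^{U_j}=0$.

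Let $\psi(t)=t/(1+t^2)$. The ratio $(\eta_j\cdot x)/(\xi\cdot x)$ is defined $|\lambda|$-almost everywhere and depends only on $P^{U_j}x$. Therefore
$$\int\psi\Big(\varepsilon\frac{\eta_j\cdot x}{\xi\cdot x}\Big)\,d\lambda(x)=0.$$
The function $G(y)=\psi(\eta\cdot y)-\sum_j\psi(\eta_j\cdot y)$ is odd and bounded. It is $O(\|y\|^3)$ at the origin because the linear terms cancel. Lemma B.1 now gives
$$I_\varepsilon(\xi,\eta):=\int\frac{(\xi\cdot x)(\eta\cdot x)}{(\xi\cdot x)^2+\varepsilon^2(\eta\cdot x)^2}\,d\lambda(x)\longrightarrow0\qquad(\xi\in\mathcal G,\ \eta\in\mathbb R^d).\tag{3}$$

Fix $\xi_0\notin E$. By polar coordinates, almost every great circle through $\xi_0$ has almost all of its points in $\mathcal G$. Let $\mathcal S(U)$ be such a circle; it need not be a $\sigma$-circle. The slice $U$ is regular by Lemma A.2(1).

Let $\alpha$ be the image of $\lambda^U$ under $(\cos\phi,\sin\phi)\mapsto e^{2i\phi}$, and define $\Psi$ as in Lemma B.2. For $\xi=U(-\sin\theta,\cos\theta)^T$ and $\eta=U(\cos\theta,\sin\theta)^T$,
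$$I_\varepsilon(\xi,\eta)=\int\frac{\sin2(\phi-\theta)}{1+\varepsilon^2-(1-\varepsilon^2)\cos2(\phi-\theta)}\,d\lambda^U(\phi)=-\frac1{1-\varepsilon^2}\operatorname{Im}\Psi\Big(\frac{1-\varepsilon}{1+\varepsilon}e^{2i\theta}\Big).$$
By (3) and Lemma B.2, $\alpha=0$. This means that $\lambda^U$ annihilates all even integrable functions. By (2), $\operatorname{Re}T\lambda$ is constant on $\mathcal S(U)\setminus E$. Varying the circle through $\xi_0$, we obtain $\operatorname{Re}T\lambda=\operatorname{Re}T\lambda(\xi_0)$ almost everywhere.

Every $\xi\in\mathcal G$ also lies on a regular circle $\mathcal S(U')$ with $\lambda^{U'}=0$, so $T\lambda(\xi)=c(U')$ is real. Hence $T\lambda$ is almost everywhere constant, and $\lambda=0$ by Lemma A.1.

**Part 2.** If two distinct $H^s$ densities are at distance zero, let $g$ be their difference. By Lemma A.1 and Corollary A.3, $Tg$ is a nonconstant first integral in $H^{s+d/2}$.

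Conversely, let $F$ be such a first integral, with its mean subtracted. Then $T^{-1}F\in H^s$ has zero slices $\sigma$-almost everywhere, and so do its real and imaginary parts. Let $g$ be one of these parts that is nonzero.

If $s=\infty$, the densities $1\pm\varepsilon g$ are at distance zero for small $\varepsilon$. If $s<\infty$, write $g=Ju$ with $J=(1-\Delta)^{-s/2}$ and $u\in L^2$ real. The operator $J$ preserves positivity, since it is the identity or an average of heat operators. Thus $Ju_+$ and $Ju_-$ are distinct nonnegative $H^s$ functions of equal mass. After normalization, they are at distance zero.

Finally, the union of the $\sigma$-circles is closed. If it is not the whole sphere, a smooth bump in its complement is a nonconstant first integral.

**Part 3.** Necessity follows from part 2. For sufficiency, recall that a semialgebraic subset of $V_2(\mathbb R^d)$ or $\mathbb S^{d-1}$ with empty interior is null. Hence $\sigma$ is concentrated on $\operatorname{int}\Sigma$, which is therefore dense in $\Sigma$. The union $\Omega$ of the circles from $\operatorname{int}\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem. It is dense by the covering assumption, so it has full measure. Since $\sigma$ spans at every point of $\Omega$, part 1 applies. ∎

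### B.3 Proof of Proposition 3.5

**Part 1.** Every nonempty closed set of slices is the support of some $\sigma$. For $d=3$, take all circles through one point and apply Theorem 3.3.

For $d\ge4$, take all circles on which $F(x)=x_1^2+x_2^2$ is constant. Given a unit vector $\xi=(\xi',\xi'')\in\mathbb R^2\times\mathbb R^{d-2}$, consider the vectors $\eta=(\eta',\eta'')$ with
$$\eta'\perp\xi',\qquad\eta''\perp\xi'',\qquad\|\eta'\|=\|\xi'\|,\qquad\|\eta''\|=\|\xi''\|.$$
Such vectors exist, and $F$ is constant on each circle $t\mapsto\xi\cos t+\eta\sin t$. Thus $\sigma$ is covering. When $\xi',\xi''\ne0$, these vectors span the $(d-2)$-dimensional tangent space of the level set of $F$. So the $\sigma$-circles through $\xi$ span a space of dimension $d-1$. Since $F$ is a smooth nonconstant first integral, Theorem 3.4(2) shows that the metric property fails on smooth densities.

**Part 2.** We first construct a nonconstant $u\in H^2(\mathbb S^2)$ that is constant on each of a family of discs with dense union.

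Let $v$ be smooth, let $p\in\mathbb S^2$, and put $r=\operatorname{dist}(\cdot,p)$. Fix a smooth $\chi_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\delta$, set $\chi=\chi_0(\log r/\log\delta)$. Then $v-\chi\,(v-v(p))$ is constant on $\{r\le\delta^2\}$ and equals $v$ on $\{r\ge\delta\}$. We have $v-v(p)=O(r)$ and $|\nabla^j\chi|=O(r^{-j}/|\log\delta|)$ for $j=1,2$. Hence the change has squared $H^2$ norm $O(1/|\log\delta|)$.

Start from a smooth nonconstant function and apply this modification along a dense sequence of points. Skip points lying in earlier closed discs of constancy, and choose each $\delta$ so that those discs are untouched. If the changes have a sufficiently small sum in $H^2\subset C(\mathbb S^2)$, the limit is the required $u$.

Let $\pi:\mathbb S^3\to\mathbb S^2$ be the Hopf map, whose fibres are great circles. Let $\sigma$ be uniform on the open set of slices whose circle is mapped by $\pi$ into the interior of one of the discs. Then $\sigma$ spans on the preimage of these open discs, which is dense and open. Consequently, $\sigma$ is covering, and every smooth first integral has zero gradient. However, $u\circ\pi\in H^2(\mathbb S^3)$ is a nonconstant first integral. Apply Theorem 3.4(2) with $s=\infty$ and with $s=0$. ∎

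## Appendix C. Metric property on $\mathbb S^2$

We use the following result.

**Theorem C.1 (Orponen, 2019, Theorem 1.5).** *Let $A,B\subset\mathbb R^2$ be Borel sets of positive Hausdorff dimension, with $A$ not contained in a line. Then, for some $a\in A$, the set $\{(b-a)/\|b-a\|:b\in B\setminus\{a\}\}$ has Hausdorff dimension at least $\frac12\dim_HB$.*

**Proposition C.2.** *Let $d=3$ and let $\sigma$ be covering. Suppose that $\lambda=\mu-\nu\ne0$ and $LSSOT_\sigma(\mu,\nu)=0$. Then some point $v$ lies on all the $\sigma$-circles, and $\lambda$ is concentrated on the great circle $v^\perp$.*

*Proof.* Let $N$ be the closed symmetric set of poles, that is, of unit vectors $n$ for which $n^\perp$ is a $\sigma$-circle. We attach regularity and the value $c(n)=\int\log(1/\|n\times x\|)\,d\lambda(x)$ to poles. By covering and Lemma A.2, every $\xi\notin E$ is orthogonal to some regular $n\in N$. Moreover,
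$$T\lambda(\xi)=c(n)\qquad\text{whenever }n\in N,\ \xi\perp n,\ \xi\notin E.\tag{4}$$

*Step 1: splitting the regular poles.* By (4), $T\lambda$ is real. By Lemma A.1, it is not almost everywhere constant. Choose $t$ such that $\{T\lambda\le t\}$ and $\{T\lambda>t\}$ both have positive measure. Split the regular poles in $N$ into the disjoint symmetric Borel sets
$$A=\{c\le t\},\qquad B=\{c>t\}.$$
The points orthogonal to some element of $A$ include a set of positive measure. On the other hand, if $A$ is covered by caps of radii $r_j$, these points lie in bands of total measure $\lesssim\sum_jr_j$. Hence $A$ has positive one-dimensional Hausdorff measure, $\mathcal H^1(A)>0$. Likewise, $\mathcal H^1(B)>0$.

For $a\in A$ and $b\in B$, we have $c(a)\ne c(b)$. So (4) forces
$$\frac{a\times b}{\|a\times b\|}\in E.\tag{5}$$
By Lemma A.2(2), the points (5) form a set of dimension zero when either $a$ or $b$ is held fixed.

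*Step 2: the regular poles lie on one great circle.* Suppose that $A$ contains three linearly independent points. Choose a unit vector $e$ orthogonal to none of them, such that $A\setminus e^\perp$ and $B\setminus e^\perp$ have positive $\mathcal H^1$ measure. The last requirement excludes at most two great circles $e^\perp$, since distinct great circles meet in two points.

Let $A'$ and $B'$ be the images of these two sets in the plane $\{x\cdot e=1\}$ under $x\mapsto x/(x\cdot e)$. They are disjoint Borel sets of dimension at least one, and $A'$ is not contained in a line. By Theorem C.1, the directions from some $a'\in A'$ to $B'$ form a set of positive dimension. Now $a'\times b'=a'\times(b'-a')$, and $w\mapsto a'\times w$ is injective on the plane orthogonal to $e$. Thus the normalized vectors $a'\times b'$, $b'\in B'$, form a set of positive dimension. This contradicts Step 1.

Hence $A\subset v^\perp$ for some unit vector $v$. If some $b\in B$ were outside $v^\perp$, then $a\mapsto a\times b/\|a\times b\|$ would be a diffeomorphism from the circle $v^\perp$ onto the circle $b^\perp$. The image of $A$ would have positive length, again contradicting Step 1. So every regular pole in $N$ lies on $v^\perp$.

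*Step 3: locating $\lambda$.* Let $\xi\notin E\cup\{\pm v\}$. A $\sigma$-circle $\mathcal S(U)$ through $\xi$ is regular, so it also passes through $v$, and $\lambda^U=0$. Put $\xi'=\xi-(\xi\cdot v)v$. For every $s\in\mathbb R$, the bounded function
$$x\mapsto\mathbf 1_{\{v\cdot x>0\}}\exp\Big(is\,\frac{\xi'\cdot x}{v\cdot x}\Big)$$
depends only on $P^Ux$. Its integral against $\lambda$ is therefore zero.

These integrals are values of the Fourier transform of the image of $\lambda|_{\{v\cdot x>0\}}$ under the homeomorphism $x\mapsto x/(v\cdot x)-v$ onto the plane orthogonal to $v$. The frequencies $s\xi'$ are dense in that plane, so this restriction of $\lambda$ is zero. The same argument applies to the opposite hemisphere. Thus $\lambda$ is concentrated on $v^\perp$.

Finally, any pole $n\in N$ outside $v^\perp$ would be regular, because $\|n\times x\|$ is bounded away from zero for $x\in v^\perp$. Step 2 excludes this. So $N\subset v^\perp$, which says that all $\sigma$-circles pass through $v$. ∎

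**Proof of Theorem 3.3.** Proposition C.2 gives sufficiency in both parts, since an absolutely continuous measure concentrated on a great circle is zero. Covering is necessary by Theorem 3.4(2).

It remains to consider the case where all $\sigma$-circles contain a point $v$. Each slice in $\Sigma$ then maps the circle $v^\perp$, apart from two polar points, onto two antipodal points. Every non-atomic, antipodally symmetric probability measure on $v^\perp$ gives mass $1/2$ to each of them. All such measures are therefore at distance zero from one another. ∎

## Appendix D. Resolution of finitely many slices

### D.1 Tools

Write $\|\cdot\|$ for the $L^2$ norm of a function, and $\Pi_m$ for the spherical polynomials of degree at most $m$. We use three published results.

**(W)** For probability densities with values in $[1/2,2]$ on a sphere or a circle, $W_2(\mu,\nu)\asymp\|\mu-\nu\|_{H^{-1}}$ (Peyre, 2018).

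**(MZ)** Let $F\in\Pi_m$ with $m\ge1$. If $X\subset\mathbb S^{d-1}$ is $1/m$-separated, then $\sum_{x\in X}|F(x)|^2\lesssim m^{d-1}\|F\|^2$. There is also $c_0=c_0(d)\in(0,1]$ such that, if $X$ is $h$-separated and $2h$-dense with $mh\le c_0$, then $h^{d-1}\sum_{x\in X}|F(x)|^2\gtrsim\|F\|^2$ (Mhaskar et al., 2001; Dai and Xu, 2013, Chapter 5).

**(MC)** Let $Z$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, with $aI\preceq\mathbb EZ\preceq bI$. Then (Tropp, 2012, Section 5)
$$\mathbb P(\lambda_{\min}(Z)\le a/2)\le De^{-a/(8R)},\qquad\mathbb P(\lambda_{\max}(Z)\ge t)\le D\,2^{-t/R}\quad(t\ge6b).$$

**Lemma D.1.** *Let $k\ge1$, and let $Q$ be a continuous seminorm on $C(\mathbb S^{d-1})$ such that*
$$\begin{aligned}\|F\|&\lesssim Q(F)&&\text{for mean-zero }F\in\Pi_k,\\ Q(F)&\lesssim2^{j(d-1)/2}\|F\|&&\text{for }F\in\Pi_{2^jk},\ j\ge1.\end{aligned}\tag{6}$$
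*Then every mean-zero $g\in L^2$ satisfies*
$$\|g\|_{H^{-1}}\lesssim Q(Tg)^{2/d}\|g\|^{1-2/d}+k^{-1}\|g\|.$$

*Proof.* Write $Tg=\sum_{j\ge0}F_j$, where $F_0$ contains the degrees up to $k$ and, for $j\geq1$, $F_j$ contains those in $(2^{j-1}k,2^jk]$. The series converges in $H^{d/2}$, hence uniformly. By (1), $\|F_j\|\lesssim(2^jk)^{-d/2}\|g\|$ for $j\ge1$. Therefore
$$\|F_0\|\lesssim Q(Tg)+\sum_{j\ge1}Q(F_j)\lesssim Q(Tg)+k^{-d/2}\|g\|\sum_{j\ge1}2^{-j/2}.$$
Thus $\|g\|_{H^{-d/2}}\asymp\|Tg\|\lesssim Q(Tg)+k^{-d/2}\|g\|$. Conclude with the interpolation inequality $\|g\|_{H^{-1}}\le\|g\|_{H^{-d/2}}^{2/d}\|g\|^{1-2/d}$. ∎

### D.2 Proof of Theorem 3.6

**Part 1, lower bound.** Suppose that $h=h(\sigma)>0$. Some open cap of radius $h\le\pi/2$, centred at a point $\xi_0$, misses every $\sigma$-circle. Fix a nonzero odd smooth function $\varphi$ compactly supported in the open unit ball of $\mathbb R^{d-1}$. Put $F=\varphi(\exp_{\xi_0}^{-1}(\cdot)/h)$ on the cap and $F=0$ elsewhere. This is a smooth first integral of mean zero.

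Scaling gives $\|F\|_{H^s}\asymp h^{(d-1)/2-s}$ for integers $0\le s\le d$. Log-convexity of the Sobolev norms extends both bounds to $s=d/2-1$ and $s=d/2$. By Lemma A.1, $g=T^{-1}F$ is smooth and satisfies $\|g\|_{H^{-1}}\gtrsim h\|g\|$. One of its real and imaginary parts, say $g_0$, is nonzero and satisfies the same inequality. For small $\varepsilon$, the densities $1\pm\varepsilon g_0$ lie in $\mathcal D$ and are at distance zero by Corollary A.3. By (W), $\mathrm{res}(\sigma)\gtrsim h$.

**Part 1, upper bound.** By (W), we always have $\mathrm{res}(\sigma)\lesssim1$. So we may assume $h(\sigma)<c_0$, and fix any $h\in(h(\sigma),c_0)$. Let $X$ be a maximal $h$-separated subset of the union of the $\sigma$-circles. It is $2h$-dense in the sphere. Set
$$k=\lfloor c_0/h\rfloor,\qquad Q(F)^2=\min_{a\in\mathbb C}h^{d-1}\sum_{x\in X}|F(x)-a|^2.$$
The lower bound in (MZ), applied to $F-a$, gives the first inequality in (6). The upper bound in (MZ), with $m=\lceil2^j/h\rceil$, gives the second.

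If $\mu,\nu\in\mathcal D$ are at distance zero, then $T(\mu-\nu)$ is a first integral. By the chain assumption, it is constant on $X$, so $Q(T(\mu-\nu))=0$. Lemma D.1 and (W) give $\mathrm{res}(\sigma)\lesssim h$. Let $h\downarrow h(\sigma)$.

**Part 2.** For $\delta\le\pi/2$, the $\delta$-neighbourhood of a great circle has measure $\asymp\delta^{d-2}$. Hence any $L$ circles have covering radius $\gtrsim L^{-1/(d-2)}$. This order is attained by circles through a fixed point whose tangent directions there form an $O(L^{-1/(d-2)})$-net of $\mathbb S^{d-2}$. These circles all intersect, so part 1 applies.

**Part 3, upper bounds.** Let $A_U(F)$ be the variance of $F(Uz)$ for uniform $z\in\mathbb S^1$, and set
$$Q(F)^2=\frac1L\sum_{l=1}^LA_{U_l}(F).$$
Apply (MZ) to $m$ equally spaced points on $\mathcal S(U)$ and average over their rotations. This gives
$$A_U(F)\lesssim m^{d-2}\|F\|^2\qquad(F\in\Pi_m).\tag{7}$$

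Let $P_m$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$, normalized by $P_m(1)=1$. If $F$ has harmonic components $Y_m$, the Funk–Hecke formula gives
$$\mathbb E\,A_U(F)=\sum_{m\ge1}(1-a_m)\|Y_m\|^2,\qquad a_m=\frac1\pi\int_0^\pi P_m(\cos t)\,dt.$$
Since $|P_m|\le1$ and $P_m\not\equiv1$, we have $a_m<1$ for $m\ge1$. Since $d\ge3$, we also have $P_m\to0$ on $(-1,1)$, so $a_m\to0$. Therefore $\|F\|^2\lesssim\mathbb EA_U(F)\le\|F\|^2$ for mean-zero $F$.

Take $k=\lfloor c_1/\delta_L\rfloor$, where $c_1=c_1(d)$ is small. Apply the lower tail in (MC) to the quadratic form $\sum_lA_{U_l}$ on the mean-zero part of $\Pi_k$. Apply the upper tail on each $\Pi_{2^jk}$, with $t=6L\,2^{j(d-1)}$. By (7) and $\dim\Pi_m\lesssim m^{d-1}$, the probability that (6) fails is at most
$$C\sum_{j\ge0}(2^jk)^{d-1}\exp\big(-c\,2^jL/k^{d-2}\big)\le L^{-1},$$
once $c_1$ is small enough and $L\ge L_0(d)$.

Now let $\mu,\nu\in\mathcal D$ and $g=\mu-\nu$. Since $\tau^U$ is uniform, the slices $\mu^U,\nu^U$ also have densities in $[1/2,2]$. By (2), then (1) on the circle, then (W),
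$$A_U(Tg)\asymp\|g^U\|_{H^{-1}(\mathbb S^1)}^2\asymp W_2(\mu^U,\nu^U)^2\lesssim LCOT_2(\mu^U,\nu^U)^2.$$
Thus $Q(Tg)\lesssim LSSOT_{\sigma_L}(\mu,\nu)$. As $\|g\|\le2$, Lemma D.1 and (W) give the stated inequality. In particular, $\mathrm{res}(\sigma_L)\lesssim\delta_L$.

**Part 3, lower bound.** Choose $\delta\asymp\delta_L$ so that the $\delta$-neighbourhood of a great circle has measure $p=\log L/(4L)$. Let $V$ be the measure of the set missed by all $L$ neighbourhoods. Then $\mathbb EV=(1-p)^L$.

Let $q(\xi,\xi')\in[0,p]$ be the probability that one neighbourhood contains both $\xi$ and $\xi'$. Its average over $(\xi,\xi')$ is $p^2$. Convexity in $q$ gives
$$(1-2p+q)^L\le(1-2p)^L+\frac qp(1-p)^L.$$
Integrating over $(\xi,\xi')$ yields $\mathbb EV^2\le(\mathbb EV)^2+p\,\mathbb EV$. By Chebyshev's inequality,
$$\mathbb P(V=0)\le p(1-p)^{-L}\le pe^{2pL}=\frac{\log L}{4\sqrt L}.$$
When $V>0$, we have $h(\sigma_L)\ge\delta$, and part 1 gives $\mathrm{res}(\sigma_L)\gtrsim\delta_L$. For large $L$, the two failure probabilities sum to at most $L^{-1/3}$. ∎
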